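# COLUMN SUBSET SELECTION WITH ROW AND COLUMN OUTLIERS: A SHARP THRESHOLD AT 4/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for column subset selection with outliers assume that corruption is confined to a few columns. We ask what is possible when $m$ rows and columns in total are arbitrary. One corrupted row touches every column, and the existing guarantees then need a number of selected columns that is linear in $m$. We give a deterministic polynomial-time algorithm that discards $\lceil 4m/3\rceil$ rows and columns, selects $O(k/\varepsilon^2)$ columns, and is within $1+\varepsilon$ of the best rank-$k$ error. The constant $4/3$ is optimal under the Small Set Expansion Hypothesis. More generally, with $\beta m$ discards our ratio approaches $\max\{1,\beta/(4(\beta-1))\}$, and under the same hypothesis no smaller ratio is possible for any $1<\beta<4/3$. The algorithm updates fractional removal weights using capped leverage scores on a dyadic tiling of the matrix. We also find the exact thresholds for separate row and column budgets and for symmetric matrices with corrupted nodes. As a by-product, the known $4/3$ ratio for partial vertex cover in bipartite graphs is conditionally optimal.

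## 1 INTRODUCTION

Column subset selection (CSS) summarizes a matrix by a few of its own columns. On clean data, $O(k/\varepsilon)$ columns come within $1+\varepsilon$ of the best rank-$k$ error (Guruswami & Sinop, 2012). Bhaskara & Kumar (2018) gave such a guarantee for matrices with $m$ arbitrary columns.

A data matrix has two axes, however, and either can fail. An expression matrix may contain both contaminated samples and defective probes. In a similarity matrix, one corrupted object spoils a row and a column together. We therefore call a row or a column a *line* and allow any $m$ lines to be outliers.

**Column Subset Selection with Row and Column Outliers.** Let $A\in\mathbb R^{n\times d}$ and $k,m\ge1$. A solution keeps rows $I\subseteq[n]$ and columns $J\subseteq[d]$, selects $S\subseteq J$, and pays
$$\mathrm{cost}(I,J,S)=\|A_{I,J}-\Pi_{A_{I,S}}A_{I,J}\|_F^2,$$
where $\Pi_B$ projects onto the column span of $B$. Let $\mathrm{err}_k(B)$ be the squared Frobenius distance from $B$ to the matrices of rank at most $k$. The benchmark is
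$$\mathrm{OPT}_{k,m}(A)=\min\{\mathrm{err}_k(A_{I,J}) : (n-|I|)+(d-|J|)\le m\}.$$

The closest work is the ridge-leverage peeling algorithm of Anonymous (2027). For column outliers, it is a $(1+\varepsilon)$-approximation with $O(k/\varepsilon^2)$ selected columns and $(1+\varepsilon)m$ discards. Its analysis rests on the fact that the inlier columns carry only $O(k)$ ridge leverage mass. This fails when rows are corrupted, because $m$ outlier rows can raise that mass to about $m$. One can absorb those rows into the rank, but this selects $O((k+m)/\varepsilon^2)$ columns, which is a constant fraction of the matrix when a constant fraction of the lines is corrupted.

How many lines must be discarded for a $(1+\varepsilon)$-approximation whose size does not depend on $m$? The one-sided results suggest $(1+\varepsilon)m$. Peeling rows and columns in pairs suggests $2m$. We show that the answer is $4m/3$.

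### 1.1 Our Contributions

For $\beta>1$, define
$$\Gamma(\beta)=\max\Big\{1,\ \frac{\beta}{4(\beta-1)}\Big\}.$$
This equals $1$ exactly when $\beta\ge4/3$.

Our algorithm has three ingredients. The first is a deletion inequality: if a block is far from low rank while its inlier part is not, then the outlier lines carry much of its *capped leverage mass*. The inequality does not say whether rows or columns are responsible. We therefore make removals fractional and reversible, and use the scores as an update direction.

The second ingredient is a dyadic tiling. Rounding must compare all ways of splitting the budget between rows and columns, and it needs one residual matrix that serves for all of them. We build this matrix from disjoint tiles with different ranks. Each split meets only a constant number of tiles at each scale, so its total rank stays small.

The third ingredient treats the residual matrix as an instance of bipartite partial vertex cover and merges two candidate covers. This step produces $\Gamma$. A reduction shows that the loss is inherent under the Small Set Expansion Hypothesis (SSEH).

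**Table 1:** Polynomial-time CSS with $m$ outlier lines, where $1<\beta<4/3$. The earlier algorithms handle only column outliers and are run with target rank $k+m$.

| Method | Columns | Discarded lines | Approximation |
|---|---|---|---|
| Bhaskara & Kumar (2018) | $O\big(\frac{k+m}{\varepsilon^6}(\log\frac dm+\frac1\varepsilon)\big)$ | $(1+\varepsilon)m$ | $1+\varepsilon$ |
| Anonymous (2027) | $O((k+m)/\varepsilon^2)$ | $(1+\varepsilon)m$ | $1+\varepsilon$ |
| Theorem 3.5 | $O(k/\varepsilon^2)$ | $\lceil4m/3\rceil$ | $1+\varepsilon$ |
| Theorem 3.5 | $O\big(\frac{k}{\varepsilon^2(\beta-1)}\big)$ | $\lceil\beta m\rceil$ | $(1+\varepsilon)\Gamma(\beta)$ |
| Theorem 4.1 (SSEH) | up to $(n+d)^{0.99}$ | $\beta m$ | no constant below $\Gamma(\beta)$ |

We prove the following results.

- **The approximation curve.** With $\beta m$ discards, the ratio $(1+\varepsilon)\Gamma(\beta)$ is attainable, and any constant ratio below $\Gamma(\beta)$ is SSEH-hard for $\beta<4/3$. The algorithm needs no estimate of the optimum and also handles optimum zero.
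- **Separate budgets.** Suppose that the rank, the row budget and the column budget are enlarged by factors $\alpha,\beta_1,\beta_2$. If $1/\alpha+1/\beta_1+1/\beta_2\le1$, we obtain a $(1+\varepsilon)$-approximate low-rank fit. Otherwise every finite ratio is SSEH-hard.
- **Corrupted nodes.** If a row and the column with the same index are discarded together, the same dichotomy holds at $1/\alpha+2/\beta=1$.

### 1.2 Other Related Work

Deshpande & Pratap (2021) study subspace approximation with one-sided outliers. Hardt & Moitra (2013) introduced reductions from small-set expansion to robust subspace recovery. Bhaskara & Kumar (2018) and Gao et al. (2025) extended these reductions to allow slack in the dimension. For two-sided deletion, Ciaperoni et al. (2025) search for large submatrices with guaranteed proximity to low rank, and Meesum et al. (2016) give parameterized algorithms for reducing the exact rank of an adjacency matrix. We know of no earlier polynomial-time relative-error guarantee for two-sided outliers with $O(m)$ discards and an output rank independent of $m$.

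For $k=0$ our problem is partial vertex cover in an edge-weighted bipartite graph. Könemann et al. (2011) approximate it within $4/3+\varepsilon$, and our merging step adapts their combination of two Lagrangian solutions. Mestre (2008) showed that $4/3$ is the limit of black-box Lagrangian methods for partial cover; our hard instance has the same proportions as his example. The bipartite problem is NP-hard (Joret & Vetta, 2012; Caskurlu & Subramani, 2013). The latter paper asks whether it is APX-hard and whether $4/3$ can be improved. Corollary 4.2 answers both questions under SSEH.

We also use three classical ideas: round-or-cut (Carr et al., 2000), the relaxation method for linear inequalities (Motzkin & Schoenberg, 1954), and the decomposition of Whitney (1934).

## 2 PRELIMINARIES

**Notation.** We write $\sigma_t(B)$ for the $t$th largest singular value of $B$, which is zero beyond the rank, and $B_r$ for a best rank-$r$ approximation. The identity matrix is $\mathrm{Id}$. A *cell* is a pair $(i,j)\in[n]\times[d]$. Passing to a submatrix cannot increase $\mathrm{err}_r$, and an empty matrix has error zero. As in Anonymous (2027), running times count exact arithmetic operations, with spectral decompositions computed in cubic time. Throughout, $0<\varepsilon\le1/2$.

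**Budgets and the optimal solution.** A fractional removal is a vector $x=(u,v)\in\mathbb R^n_{\ge0}\times\mathbb R^d_{\ge0}$. We consider three models, each with a polytope $\mathcal X$ of such vectors.

- *Shared:* at most $m$ lines are discarded, and $\|u\|_1+\|v\|_1\le m$.
- *Separate:* at most $m_1$ rows and $m_2$ columns are discarded, and $\|u\|_1\le m_1$, $\|v\|_1\le m_2$.
- *Tied:* $n=d$, $I=J$, at most $m$ indices are discarded, and $u=v$, $\|u\|_1\le m$.

All budgets are positive integers. Euclidean projection onto $\mathcal X$ reduces to sorting. Put $\bar m=\max_{x\in\mathcal X}\|x\|_1$. In each model, $(I^\star,J^\star)$ minimizes $\mathrm{err}_k(A_{I,J})$, the minimum is $f^\star$, and $x^\star\in\mathcal X$ is the indicator vector of the discarded lines.

**Capped leverage scores.** For $\mu\ge0$, let $\phi(s)=\min\{s,\mu\}$, applied to symmetric matrices through their eigenvalues. The row scores, column scores and mass of $B$ are
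$$\rho_i=\phi(BB^\top)_{ii},\qquad \chi_j=\phi(B^\top B)_{jj},\qquad \Phi_\mu(B)=\sum_i\rho_i=\sum_j\chi_j .$$
For $\mu>0$, the quantity $\chi_j/\mu$ is within a factor of two of the $\mu$-ridge leverage score (Cohen et al., 2017). We use the cap because exact thresholds cannot absorb that factor.

**Column selection.** The following result converts rank into actual columns.

**Lemma 2.1** (Guruswami & Sinop, 2012, Theorem 1.1)**.** *Given $B$ and integers $s\ge r\ge1$, one can find in deterministic polynomial time at most $s$ columns whose span reconstructs $B$ with squared Frobenius error at most $\frac{s+1}{s+1-r}\,\mathrm{err}_r(B)$.*

## 3 BICRITERIA APPROXIMATION WITH ROW AND COLUMN OUTLIERS

**Algorithm overview.** Algorithm 1 finds a fractional removal $x=(u,v)$ and a residual matrix $E$ such that $\sum E_{ij}^2(1-u_i-v_j)$ is at most about $f^\star$. Algorithm 2 rounds $x$ against this fixed residual and selects columns from the surviving block. All proofs for this section are in Appendix A.

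### 3.1 Fractional Peeling on Dyadic Tiles

Our replacement for the inlier-mass bound of Anonymous (2027, Lemma 3.1) is the following inequality.

**Lemma 3.1.** *For every matrix $B$, cap $\mu\ge0$, row set $I$, column set $J$ and integer $k\ge0$,*
$$\Phi_\mu(B)-\sum_{i\notin I}\rho_i-\sum_{j\notin J}\chi_j\ \le\ \mu k+\mathrm{err}_k(B_{I,J}).$$

Both kinds of scores are computed before any deletion. The function $\phi$ is not operator monotone, so one cannot simply delete the rows first and argue that the column scores decrease.

A *tile* is a block $I_b\times J_b$ together with an integer rank $r_b$. A *tiling for $x$* is a family of tiles with pairwise disjoint cells such that
$$1-u_i-v_j\ \ge\ k/r_b\qquad\text{for all }(i,j)\in I_b\times J_b. \tag{1}$$
Thus a tile receives more rank when its cells are closer to being removed. The tiles need not cover $A$. The *residual* $E$ equals $A_{I_b,J_b}-(A_{I_b,J_b})_{r_b}$ on each tile and zero elsewhere. Given a rule that assigns a tiling to each $x$, put
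$$W(x)=\sum_{i,j}E_{ij}^2\,(1-u_i-v_j).$$

---

**Algorithm 1** FRACTIONALPEEL

**Input:** matrix $A$, polytope $\mathcal X$, a tiling rule with ranks at most $R$, and $\xi\in(0,1)$.
**Output:** a vector $x\in\mathcal X$ and its residual $E$.

1. Set $x\leftarrow0$ and $\zeta\leftarrow\xi/(4R^2)$.
2. Repeat $\lfloor\bar m/\zeta^2\rfloor+1$ times:
   - Compute the tiling for $x$, its residual, and $W(x)$. If $W(x)=0$, return $(x,E)$.
   - Compute the scores of each tile with cap $\mu_b=\sigma_{r_b+1}(A_{I_b,J_b})^2$.
   - Let $g\in\mathbb R^{n+d}$ give each line the sum of its scores over all tiles.
   - Replace $x$ by the projection of $x+\zeta g/\|g\|_2$ onto $\mathcal X$.
3. Return the examined pair $(x,E)$ with the smallest $W(x)$.

---

Condition (1) cancels the term $\mu k$ of Lemma 3.1 on every tile. Disjointness ensures that the optimal error is counted only once. Together they give $\langle g,x^\star-x\rangle\ge W(x)-f^\star$, so the update moves toward $x^\star$ whenever $W(x)$ is too large.

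**Lemma 3.2.** *Algorithm 1 returns $x\in\mathcal X$ with $W(x)\le f^\star/(1-\xi)$.*

**The dyadic tiling.** Fix a power of two $h\ge4$. A dyadic square of level $\ell$ has the form $2^{-\ell}([a,a+1)\times[b,b+1))$ for integers $a,b\ge0$. Call it *admissible* if $2^\ell\le h$ and $a+b\le2^\ell-3$. Each inclusion-maximal admissible square defines one tile. The tile consists of the cells with $(u_i,v_j)$ in the square, and its rank is $k2^\ell$.

**Lemma 3.3.** *These tiles form a tiling for $x$ with ranks at most $kh$. Let $\theta=1-2/h$ and $0<t<\theta$. Then the block $\{i:u_i<t\}\times\{j:v_j<\theta-t\}$ is covered by tiles whose ranks sum to at most $14kh$.*

### 3.2 Rounding and Column Selection

For a set $X$ of lines, let $F(X)$ be the sum of $E_{ij}^2$ over the cells that lie on no line of $X$. Define
$$X_t=\{\text{rows }i:u_i\ge t\}\cup\{\text{columns }j:v_j\ge\theta-t\}.$$
For $t$ uniform in $(0,\theta)$, the expected size of $X_t$ is at most $m/\theta$, and the expectation of $F(X_t)$ is at most $W(x)$. No single $t$ need satisfy both bounds. We therefore take a small set and spend the remaining budget on part of a large one.

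**Lemma 3.4.** *Suppose that an explicitly given distribution over sets of lines satisfies $\mathbb E|X|\le m'$ and $\mathbb E F(X)\le W$, and let $M>m'$ be an integer. In polynomial time one can find a set $Y$ that contains a set in the support and satisfies $|Y|\le M$ and $F(Y)\le\Gamma(M/m')\,W$.*

---

**Algorithm 2** TWOSIDEDCSS

**Input:** matrix $A$, rank $k$, integers $M>m\ge1$, and accuracy $\varepsilon$.
**Output:** kept rows $I$, kept columns $J$, and selected columns $S\subseteq J$.

1. Set $\delta\leftarrow1-m/M$ and $\xi\leftarrow\varepsilon/6$. Let $h$ be the least power of two with $h\ge2/(\xi\delta)$, and set $\theta\leftarrow1-2/h$.
2. Run Algorithm 1 with the shared polytope, the dyadic tiling and $R=kh$.
3. Apply Lemma 3.4 to the random set $X_t$ with $m'=m/\theta$. Let $I,J$ be the rows and columns outside $Y$.
4. Apply Lemma 2.1 to $A_{I,J}$ with $r=14kh$ and $s=r+\lceil r/\xi\rceil$ to obtain $S$.
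5. Return $(I,J,S)$.

---

**Theorem 3.5.** *Let $M>m\ge1$ and $\delta=1-m/M$. Algorithm 2 is deterministic, runs in time polynomial in $n$, $d$ and $1/\varepsilon$, and discards at most $M$ lines. It selects $O(k/(\varepsilon^2\delta))$ columns with*
$$\mathrm{cost}(I,J,S)\le(1+\varepsilon)\,\Gamma(M/m)\,\mathrm{OPT}_{k,m}(A).$$
*The same bound holds for $\mathrm{err}_r(A_{I,J})$ with $r=O(k/(\varepsilon\delta))$. In particular, $M=\lceil4m/3\rceil$ gives a $(1+\varepsilon)$-approximation with $O(k/\varepsilon^2)$ columns.*

### 3.3 Separate and Tied Budgets

When the split between rows and columns is prescribed, one tile suffices and rounding loses nothing.

**Theorem 3.6.** *In each case below, a deterministic algorithm running in time polynomial in $n$, $d$ and $1/\varepsilon$ finds $I,J$ with $\mathrm{err}_r(A_{I,J})\le(1+\varepsilon)f^\star$. All parameters are positive integers.*

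*(a) In the separate model, it discards at most $M_1$ rows and $M_2$ columns, provided that*
$$\frac kr+\frac{m_1}{M_1}+\frac{m_2}{M_2}\le1.$$

*(b) In the tied model, it discards at most $M$ indices and has $I=J$, provided that*
$$\frac kr+\frac{2m}M\le1.$$

*The same error bound is attained by $O(r/\varepsilon)$ selected columns.*

For example, a similarity matrix with $m$ corrupted nodes has an efficiently computable $(1+\varepsilon)$-approximation with $O(k/\varepsilon^2)$ columns after $\lceil(2+\varepsilon)m\rceil$ nodes are discarded.

## 4 MATCHING HARDNESS

SSEH (Raghavendra & Steurer, 2010) asserts that for every $\eta>0$ there is $\kappa>0$ for which the following problem is NP-hard. Given a regular weighted graph, distinguish whether some set containing a $\kappa$ fraction of the vertices has edge expansion at most $\eta$, or every such set has expansion at least $1-\eta$. We use SSEH only through a lemma of Manurangsi (2017). That lemma and the proofs for this section are in Appendix B.

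**Theorem 4.1.** *Assume SSEH, and fix $1<\beta<4/3$, $1\le\gamma<\Gamma(\beta)$ and $0<\nu<1$. Given $A\in\{0,\pm1\}^{n\times d}$ and integers $m,f$, it is NP-hard to distinguish*
$$\mathrm{OPT}_{0,m}(A)\le f\qquad\text{from}\qquad \mathrm{OPT}_{r,\lfloor\beta m\rfloor}(A)>\gamma f,\quad\text{where }r=\lfloor(n+d)^{1-\nu}\rfloor .$$

Since $\mathrm{OPT}_{k,m}\le\mathrm{OPT}_{0,m}$, this rules out a $\gamma$-approximation for every target rank $k$, even with $r$ selected columns. The transition is therefore abrupt. At $\beta=4/3$, a $(1+\varepsilon)$-approximation needs only $O(k/\varepsilon^2)$ columns. At any fixed smaller $\beta$, once $1+\varepsilon<\Gamma(\beta)$, even $m^{1-\nu}$ columns do not suffice in polynomial time.

The hard matrix stacks a $P\times2P$ block on an identity matrix of order $2P$. In the YES case, a hidden mixture of rows and columns covers the upper block. In the NO case, an accurate solution must discard almost all rows or almost all columns of that block. The columns exceed the budget, and discarding the rows leaves half of the identity.

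For a matrix with entries in $\{0,\pm1\}$, $\mathrm{err}_0$ counts the uncovered edges of its bipartite support graph. Taking $\gamma=1$ gives the following.

**Corollary 4.2.** *Assume SSEH. In an unweighted bipartite graph, it is NP-hard to approximate the minimum number of vertices covering a prescribed number of edges within any constant below $4/3$.*

Our last result shows that both conditions in Theorem 3.6 are sharp. It also shows that the factor $1/\delta$ in the rank bound of Theorem 3.5 is necessary.

**Theorem 4.3.** *Assume SSEH, and fix constants $\alpha,\beta,\beta_1,\beta_2\ge1$. Enlarge the budgets to $\beta m$, or to $\beta_1m_1$ and $\beta_2m_2$. In each case below, it is NP-hard to distinguish instances with $f^\star=0$ from instances in which every submatrix allowed by the enlarged budgets has rank greater than $\alpha k$:*

*(a) the separate model, with $1/\alpha+1/\beta_1+1/\beta_2>1$;*

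*(b) the tied model with symmetric $A$, with $1/\alpha+2/\beta>1$;*

*(c) the shared model, with $1/\alpha+1/\beta>1$.*

## 5 CONCLUSION

When rows as well as columns may be outliers, a near-optimal reconstruction still needs only $O(k/\varepsilon^2)$ columns. The price is one third more discards, and under SSEH this price is unavoidable. Three questions remain. Our running time is polynomial rather than near-linear. We do not know whether $O(k/\varepsilon)$ columns suffice at $\beta=4/3$. Finally, we do not know whether the lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone.

## A PROOFS FOR THE BICRITERIA APPROXIMATION

### A.1 The Deletion Inequality

*Proof of Lemma 3.1.* The case $\mu=0$ is trivial, so let $\mu>0$. Let $C$ be the result of applying $s\mapsto\max\{1,\sqrt{s/\mu}\}$ to $BB^\top$, and put $T=C^{-1}B$. The matrix $T$ is $B$ with its singular values truncated at $\sqrt\mu$. Hence $\rho_i$ and $\chi_j$ are the squared row and column norms of $T$.

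Put $D=\mu\,\mathrm{Id}-TT^\top\succeq0$. On each eigenspace of $BB^\top$, either $C$ is the identity or $D$ is zero. Therefore $CDC=D$.

Let $Q$ be the coordinate projector onto $J$. Let $P$ project onto the orthogonal complement, inside the coordinate subspace of $I$, of the column space of $(B_{I,J})_k$. This removes at most $k$ dimensions, and $\|T\|_2^2\le\mu$. Thus
$$\|PBQ\|_F^2=\mathrm{err}_k(B_{I,J}),\qquad \|PT\|_F^2\ge\sum_{i\in I}\rho_i-\mu k. \tag{2}$$

Write $P=VV^\top$ with orthonormal $V$. Let $P'$ project onto the column space of $CV$, with $P'=0$ if $P=0$. Then $\operatorname{tr}P'=\operatorname{tr}P$. Since $V^\top C^2V\succeq\mathrm{Id}$,
$$P'=CV(V^\top C^2V)^{-1}V^\top C\preceq CPC .$$
This has two consequences:
$$\|P'TQ\|_F^2\le\|PCTQ\|_F^2=\|PBQ\|_F^2,$$
$$\|P'T\|_F^2=\mu\operatorname{tr}P'-\operatorname{tr}(P'D)\ge\mu\operatorname{tr}P-\operatorname{tr}(PCDC)=\|PT\|_F^2 .$$
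Combining them with (2) gives
$$\sum_{i\in I}\rho_i-\mu k\le\|P'T\|_F^2\le\|P'TQ\|_F^2+\|T(\mathrm{Id}-Q)\|_F^2\le\mathrm{err}_k(B_{I,J})+\sum_{j\notin J}\chi_j .$$
Finally, $\sum_{i\in I}\rho_i=\Phi_\mu(B)-\sum_{i\notin I}\rho_i$. □

### A.2 Fractional Peeling

*Proof of Lemma 3.2.* Fix an iterate $x$ and a tile $b$, and write $B=A_{I_b,J_b}$. Let $E_b$ be its residual and $W_b$ its contribution to $W(x)$. Let $g_b\in\mathbb R^{n+d}$ be its score vector, padded with zeros, and let $\Phi_b$ be its mass. Put $f_b=\mathrm{err}_k(A_{I_b\cap I^\star,J_b\cap J^\star})$. We claim that
$$\langle g_b,x^\star-x\rangle\ge W_b-f_b,\qquad \|g_b\|_1\le4R^2W_b. \tag{3}$$

If $\mu_b=0$, then $E_b=0$ and $g_b=0$, so (3) holds. Otherwise let $U,V$ contain the top $r_b$ left and right singular vectors of $B$. The choice of cap gives
$$\phi(BB^\top)=\mu_bUU^\top+E_bE_b^\top,\qquad \phi(B^\top B)=\mu_bVV^\top+E_b^\top E_b .$$
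In particular, $\Phi_b=\mu_br_b+\|E_b\|_F^2$. The diagonals of $UU^\top$ and $VV^\top$ are nonnegative, and each sums to $r_b$. By (1),
$$\Phi_b-\langle g_b,x\rangle\ge\mu_br_b\Big(1-\max_{i\in I_b}u_i-\max_{j\in J_b}v_j\Big)+W_b\ge\mu_bk+W_b .$$
Lemma 3.1 gives $\Phi_b-\langle g_b,x^\star\rangle\le\mu_bk+f_b$. Subtracting proves the first part of (3).

For the second part, note that $\mu_b\le\|E_b\|_F^2$, and that (1) gives $\|E_b\|_F^2\le(r_b/k)W_b$. Hence
$$\|g_b\|_1=2\Phi_b\le2(r_b+1)\|E_b\|_F^2\le4R^2W_b.$$

The restriction of $(A_{I^\star,J^\star})_k$ to any block has rank at most $k$, and the tiles have disjoint cells. Therefore $\sum_bf_b\le f^\star$. Summing (3) over the tiles yields
$$\langle g,x^\star-x\rangle\ge W(x)-f^\star,\qquad\|g\|_2\le4R^2W(x).$$

Suppose that $W(x)>f^\star/(1-\xi)$. Then $\langle g,x^\star-x\rangle>\xi W(x)>0$. Thus $g\neq0$ and $\langle g/\|g\|_2,x^\star-x\rangle\ge\zeta$. Projection onto $\mathcal X$ does not increase the distance to $x^\star$, so the next iterate $x'$ satisfies
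$$\|x'-x^\star\|_2^2\le\|x-x^\star\|_2^2-2\zeta^2+\zeta^2 .$$
The squared distance starts at $\|x^\star\|_2^2\le\bar m$. It cannot drop by $\zeta^2$ in each of $\lfloor\bar m/\zeta^2\rfloor+1$ iterations, so some examined iterate satisfies the bound. □

### A.3 The Dyadic Tiling

*Proof of Lemma 3.3.* Dyadic squares are nested or disjoint, so the maximal admissible squares are pairwise disjoint. A point $(y,z)$ in an admissible square of level $\ell$ satisfies
$$y+z<(a+b+2)2^{-\ell}\le1-2^{-\ell}.$$
This is (1) for the rank $k2^\ell\le kh$.

If $y+z<\theta$, the dyadic square of side $1/h$ containing $(y,z)$ has $a+b<h-2$ and is admissible. Hence the block in the statement is covered.

It remains to count the maximal squares of level $\ell$ that meet $[0,t)\times[0,1-t)$. The parent of a maximal square is not admissible, so $\lfloor a/2\rfloor+\lfloor b/2\rfloor\ge2^{\ell-1}-2$. Thus $a+b\in\{2^\ell-4,\,2^\ell-3\}$.

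Let $a_0$ and $b_0$ be the largest integers strictly below $2^\ell t$ and $2^\ell(1-t)$. Then $a_0+b_0\le2^\ell-1$, and a square meeting the rectangle has $a\le a_0$ and $b\le b_0$. At most four such pairs have sum $2^\ell-4$, and at most three have sum $2^\ell-3$. The total rank is therefore at most $7k\sum_{2^\ell\le h}2^\ell\le14kh$. □

### A.4 Merging Two Covers

*Proof of Lemma 3.4.* Minimize $\mathbb EF(X)$ over distributions on the given support, subject to $\mathbb E|X|\le m'$. A basic optimal solution of this linear program uses at most two sets $X_0,X_1$, with probabilities $1-p$ and $p$. Let their sizes be $a\le b$, so that $a\le m'$.

If $F(X_0)\le W$, return $X_0$. Otherwise $F(X_1)\le W<F(X_0)$, and we return $X_1$ if $b\le M$. In the remaining case, $a\le m'<M<b$, and the size constraint gives
$$1-p\ge\frac{b-m'}{b-a}>0.$$

Assign each cell covered by $X_1$ but not by $X_0$ to one line of $X_1$ that contains it. Form $Y$ by adding to $X_0$ the $M-a$ lines of $X_1$ with the largest assigned weight. Then $|Y|\le M$. With $s=(M-a)/b$,
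$$F(Y)\le F(X_0)-s\big(F(X_0)-F(X_0\cup X_1)\big)\le(1-s)F(X_0)+sF(X_1).$$
If $s\ge p$, the right side is at most $W$, because $F(X_1)<F(X_0)$. If $s<p$, it is at most $\frac{1-s}{1-p}W$, and
$$\frac{1-s}{1-p}\le\frac{(b-M+a)(b-a)}{b(b-m')}\le\frac{(b-M/2)^2}{b(b-m')}\le\frac{(b-M)+M/4}{(b-M)+(M-m')}\le\max\Big\{1,\frac M{4(M-m')}\Big\}.$$
The second inequality is the arithmetic–geometric mean inequality, and the third uses $b>M$. The last expression is $\Gamma(M/m')$. □

### A.5 Proof of Theorem 3.5

Let $t$ be uniform in $(0,\theta)$. Row $i$ lies in $X_t$ with probability at most $u_i/\theta$, and column $j$ with probability at most $v_j/\theta$. So $\mathbb E|X_t|\le m/\theta=m'$. A cell of a tile survives with probability
$$\max\{0,\,1-(u_i+v_j)/\theta\}\le1-u_i-v_j.$$
By Lemma 3.2, $\mathbb EF(X_t)\le W(x)\le f^\star/(1-\xi)$. The support of $X_t$ has at most $n+d+1$ sets.

The choice of $h$ gives
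$$1-\frac{m'}M=\frac{\delta-2/h}{\theta}\ge(1-\xi)\delta>0 .$$
Thus Lemma 3.4 applies, and $\Gamma(M/m')\le\Gamma(M/m)/(1-\xi)$.

The set $Y$ contains some $X_t$. By Lemma 3.3, the block $I\times J$ is covered by tiles of total rank at most $r=14kh$. The matrix $(A-E)_{I,J}$ is the sum of their low-rank approximations, restricted to the block and padded with zeros. It therefore has rank at most $r$, and
$$\mathrm{err}_r(A_{I,J})\le F(Y)\le(1-\xi)^{-2}\,\Gamma(M/m)f^\star .$$
Lemma 2.1 loses a further factor of at most $1+\xi$, and $(1+\xi)(1-\xi)^{-2}\le(1-3\xi)^{-1}\le1+\varepsilon$. We have $r=O(k/(\varepsilon\delta))$ and $|S|=O(r/\varepsilon)$.

Algorithm 1 performs $O(m(kh)^4/\varepsilon^2)$ iterations, each of which decomposes disjoint submatrices of $A$. We may assume $k,m\le n+d$, and $\delta\ge1/(m+1)$. The total time is therefore polynomial. For $M=\lceil4m/3\rceil$ we have $\delta\ge1/4$ and $\Gamma(M/m)=1$. □

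### A.6 Proof of Theorem 3.6

We may assume $r\le\min\{n,d\}$.

(a) Put $\theta_1=m_1/M_1$ and $\theta_2=m_2/M_2$. Use the single tile with rows $I_0=\{i:u_i<\theta_1\}$, columns $J_0=\{j:v_j<\theta_2\}$, and rank $r$. The hypothesis gives (1). Run Algorithm 1 with $\xi=\varepsilon/6$.

Put $y_i=\min\{1,u_i/\theta_1\}$ and $z_j=\min\{1,v_j/\theta_2\}$. Then $\|y\|_1\le M_1$ and $\|z\|_1\le M_2$. Since $\theta_1+\theta_2\le1$, every cell of the tile satisfies
$$(1-y_i)(1-z_j)\le1-\max\{y_i,z_j\}\le1-\theta_1y_i-\theta_2z_j=1-u_i-v_j .$$
Hence $G(y,z)=\sum E_{ij}^2(1-y_i)(1-z_j)\le W(x)$.

For fixed $z$, the function $G$ is affine in $y$. The polytope
$$\{y\in[0,1]^n:\ \|y\|_1\le M_1,\ y_i=1\text{ for }i\notin I_0\}$$
has integral vertices, so we can make $y$ integral without increasing $G$. We then do the same for $z$. Discard the lines with value one. The surviving block lies inside the tile, and its rank-$r$ error is at most $G(y,z)\le f^\star/(1-\xi)$.

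(b) Use the same tile and the same $y$, with $\theta_1=\theta_2=m/M\le1/2$. Put
$$G(y)=\sum E_{ij}^2\Big(1-\frac{y_i+y_j}2\Big).$$
On the tile, $(y_i+y_j)/2\ge u_i+u_j$, so $G(y)\le W(x)$. Make $y$ integral as in (a), with budget $M$. Every coefficient $1-(y_i+y_j)/2$ is nonnegative, and it equals one on surviving cells. So $G(y)$ bounds the rank-$r$ error of the surviving principal submatrix.

In both cases, Lemma 2.1 with $s=r+\lceil r/\xi\rceil$ gives the statement about columns. □

## B PROOFS FOR THE HARDNESS RESULTS

### B.1 A Gap Problem on Graphs

**Lemma B.1** (Manurangsi, 2017, Lemma 4)**.** *Assume SSEH. For every $\epsilon>0$, it is NP-hard to distinguish the following cases for a hypergraph.*

- *YES: there is a bisection of the vertices in which each side fully contains at least a $1/2-\epsilon$ fraction of the hyperedges.*
- *NO: every set of at most half of the vertices fully contains at most an $\epsilon$ fraction of the hyperedges.*

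Our graphs may have loops, and $a\sim b$ denotes adjacency. Call a graph *$\eta$-joined* if any two vertex sets $X,Y$ of density greater than $\eta$ contain adjacent vertices $a\in X$ and $b\in Y$. In the product $G\otimes G'$, two pairs are adjacent when both coordinates are adjacent.

**Lemma B.2.** *If $G$ is $\eta$-joined and $G'$ is $\eta'$-joined, then $G\otimes G'$ is $(\eta+\eta')$-joined.*

*Proof.* In a set of density greater than $\eta+\eta'$, more than an $\eta$ fraction of the first coordinates have a fiber of density greater than $\eta'$. Given two such sets, choose adjacent first coordinates with this property. Then choose adjacent vertices in their fibers. □

**Lemma B.3.** *Assume SSEH, and fix $\eta>0$ and a power of two $q\ge2$. It is NP-hard to distinguish the following cases for a graph on $N$ vertices.*

- *YES: there are $q$ disjoint classes of at least $(1-\eta)N/q$ vertices each, with no edges between different classes.*
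- *NO: the graph is $\eta$-joined.*

*Proof.* Write $q=2^s$ and apply Lemma B.1 with $\epsilon=\eta/(2s)$. Let $G$ be the intersection graph of the hyperedges, and output $G^{\otimes s}$.

In the YES case, $G$ has two disjoint sets of density at least $1/2-\epsilon$ with no edges between them. Their products give $q$ classes of density at least $(1/2-\epsilon)^s\ge(1-\eta)/q$.

In the NO case, any family of more than an $\epsilon$ fraction of the hyperedges covers more than half of the vertices. Two such families therefore contain intersecting hyperedges. So $G$ is $\epsilon$-joined, and Lemma B.2 completes the proof. □

We may assume that $N$ exceeds any fixed constant. Both reductions replace each vertex by equally many copies. We repeatedly use the following counting fact.

> (∗) If more than a $2\eta$ fraction of all copies survive, then more than $\eta N$ vertices keep more than an $\eta$ fraction of their copies.

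### B.2 Proof of Theorem 4.1

**Parameters.** Put $\delta=1-1/\beta$, so that $\Gamma(\beta)=1/(4\delta)$. Choose a power of two $q$ and a multiple $c$ of $1/q$ with $2\delta<c<1/(2\gamma)$. Then $\beta(2-c)<2$. Choose $\eta>0$ so small that
$$\beta(2-c+3\eta)<2(1-2\eta),\qquad2\gamma(c+\eta)<1-\eta. \tag{4}$$
Take a graph from Lemma B.3. Let $Q$ be the least power of two with $Q\ge(10N/\eta^2)^{1/\nu}$, and put $P=NQ$.

**Construction.** Let $H$ be a Hadamard matrix of order $2Q$. Its entries are $\pm1$, and $\|H\|_2^2=2Q$. Define $A'$, with rows $[N]\times[Q]$ and columns $[N]\times[2Q]$, by
$$A'_{(a,s),(b,t)}=\mathbf 1[a\sim b]\,H_{st}.$$
Let $A$ be $A'$ stacked on the identity of order $2P$. Set
$$m=\lfloor(2-c+3\eta)P\rfloor,\qquad f=\lfloor2(c+\eta)P\rfloor.$$
The construction has polynomial size. Since $n+d=5P$, we have $r\le5NQ^{1-\nu}\le\eta^2Q/2$.

**YES case.** Let $U$ be the union of $cq$ classes and $U'$ the union of the others. Then $|U|\ge(c-\eta)N$ and $|U'|\ge(1-c-\eta)N$. Keep the columns over $U$, the rows of $A'$ over $U'$, and all rows of the identity. This discards at most $2(1-c+\eta)P+(c+\eta)P$ lines, hence at most $m$.

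The surviving part of $A'$ is zero. The surviving part of the identity has $2Q|U|\le2(c+\eta)P$ nonzero entries. Thus $\mathrm{OPT}_{0,m}(A)\le f$.

**NO case.** Discard any $\lfloor\beta m\rfloor$ or fewer lines. By (4), this is fewer than $2(1-2\eta)P$ lines, so more than a $2\eta$ fraction of the columns survive.

Suppose first that more than a $2\eta$ fraction of the rows of $A'$ survive. By (∗), there are adjacent vertices $a,b$ such that $a$ keeps more than $\eta Q$ rows and $b$ keeps more than $2\eta Q$ columns. These lines form a submatrix of $H$. Its squared Frobenius norm exceeds $2\eta^2Q^2$, and its squared singular values are at most $2Q$. Its rank-$r$ error is therefore at least
$$2\eta^2Q^2-2Qr\ge\eta^2Q^2\ge P.$$

Otherwise, at least $(1-2\eta)P$ rows of $A'$ are discarded, and so fewer than $P$ other lines are. An identity submatrix of order $P$ survives, with rank-$r$ error $P-r\ge(1-\eta)P$.

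In both cases the error is at least $(1-\eta)P$, which exceeds $\gamma f$ by (4). □

### B.3 Proof of Theorem 4.3

**Parameters.** In (b) and (c), put $\beta_1=\beta_2=\beta$. In each case the hypothesis allows dyadic rationals $p_0,p_1,p_2$ with sum one such that
$$\alpha p_0<1,\qquad\beta_1p_1<1,\qquad\beta_2p_2<1.$$
We take all three positive in (a), $0<p_1=p_2<1/2$ in (b), and $p_0,p_1>0=p_2$ in (c). Choose $\eta>0$ so small that $\alpha(p_0+2\eta)$, $\beta_1(p_1+2\eta)$ and $\beta_2(p_2+2\eta)$ are all less than $1-2\eta$.

**The graph.** We need a graph on $[N]$ that is $\eta$-joined in the NO case. In the YES case it should have disjoint sets $U_0,U_1,U_2$ with $|U_\ell|\ge(1-\eta)p_\ell N$ and no edges between different sets. We also fix an involution $w\mapsto\bar w$ of the vertices.

For (a) and (c), group the classes of Lemma B.3 and put $\bar w=w$.

For (b), take $G$ from Lemma B.3 with parameter $\eta/2$. Choose $q$ so large that $p_1q^2$ is an integer at most $\binom q2$. Use the graph $G\otimes G$, and let $\bar w$ swap the two coordinates. The NO case follows from Lemma B.2. In the YES case, let $V_1,\dots,V_q$ be the classes of $G$. Let $U_1$ be the union of $p_1q^2$ products $V_i\times V_j$ with $i<j$. Let $U_2$ be its image under the swap, and let $U_0$ be the union of the remaining products.

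**Construction.** Put $Q=\lceil N/\eta\rceil$. Define $B$, with rows $[N]\times[Q]$ and columns $b_1,\dots,b_N$, by
$$B_{(a,s),w}=\mathbf 1[a\sim w]\,s^{w}.$$
Its entries have polynomial bit length. Let $K$ be the permutation matrix of the involution, and let
$$A=BKB^\top=\sum_wb_wb_{\bar w}^\top.$$
This matrix is symmetric. Set $k=\lfloor(p_0+\eta)N\rfloor$ and $m_\ell=\lfloor(p_\ell+2\eta)NQ\rfloor$ for $\ell=1,2$. In (b) and (c), set $m=m_1$.

**YES case.** Keep the rows over $U_0\cup U_2$. This discards at most $(p_1+\eta)NQ$ rows. In (a) and (c), keep the columns over $U_0\cup U_1$, which discards at most $(p_2+\eta)NQ$ columns. In (b), keep the same columns as rows. The budgets are respected in each case.

For $w\in U_1$, the vector $b_w$ vanishes on the kept rows. For $w\in U_2$, the vector $b_{\bar w}$ vanishes on the kept columns. The surviving matrix therefore has rank at most $N-|U_1|-|U_2|\le(p_0+\eta)N$, and $f^\star=0$.

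**NO case.** Under the enlarged budgets, the kept rows $I$ and the kept columns $J$ each have density greater than $2\eta$. By (∗), there is a set $X$ of more than $\eta N$ vertices that each keep at least $N$ rows.

By the Vandermonde determinant, the kept rows of $B$ over a vertex $a\in X$ span the coordinate subspace indexed by the neighbors of $a$. Since the graph is $\eta$-joined, at most $\eta N$ vertices have no neighbor in $X$. Thus $\operatorname{rank}B_{I,[N]}\ge(1-\eta)N$, and the same holds for $J$. Sylvester's rank inequality gives
$$\operatorname{rank}A_{I,J}\ge2(1-\eta)N-N=(1-2\eta)N>\alpha k. \qquad\square$$
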